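# On absolutely continuous modifications of topologically typical multivariate Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietrich and Trutschnig have shown that a topologically typical $d$-dimensional Archimedean copula is not absolutely continuous. We ask how much regularity can be regained by changing the values of such a copula on a set of small Lebesgue measure. For $d\ge3$ we prove that a typical Archimedean copula differs *almost everywhere* from every copula, Archimedean or not, whose density is locally in $L^p$ for some $p>1$ or has finite entropy. The same holds for any modulus of absolute continuity fixed in advance. This is best possible: for $d\geq 3$, an Archimedean copula agrees with absolutely continuous copulas outside sets of arbitrarily small measure exactly when the support of its Williamson measure has no isolated point, and this condition is typical. For every $d\ge 3$ we also construct discrete Archimedean copulas with full support whose integrability threshold is any prescribed $p_0\in[1,\infty)$. For $d=2$ the threshold lies elsewhere. A continuous density on the open unit square can always be reached, whereas a prescribed modulus of continuity typically cannot.

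**Keywords:** Archimedean copula, Williamson measure, Lusin property, absolute continuity, Baire category

## 1. Introduction

An Archimedean copula
$$C(u_1,\dots,u_d)=\psi(\varphi(u_1)+\dots+\varphi(u_d))$$
is built from a single function of one variable, but it can distribute its mass very irregularly. Starting from the representation of generators by McNeil and Nešlehová [10], Kasper, Dietrich and Trutschnig [8] constructed singular and discrete Archimedean copulas with full support. Dietrich and Trutschnig [4] then showed that discrete ones can have pathological derivatives of order $d-1$. They also proved that, in the sense of Baire categories, a typical element of the family $\mathcal C^d_{ar}$ of $d$-dimensional Archimedean copulas has full support, has no discrete component, and is not absolutely continuous.

The mass that prevents absolute continuity sits on a Lebesgue null set, so one may hope to remove it while keeping most values of $C$. Call a copula $A$ an *$\varepsilon$-modification* of $C$ if the set $\{A\neq C\}$ has Lebesgue measure less than $\varepsilon$. The purpose of this paper is to determine how regular the modifications of a typical Archimedean copula can be.

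Results on convex functions suggest that they can be very regular. A convex function agrees with a $C^2$ function outside a set of small measure [1]. Azagra and Hajłasz [3] and Azagra, Drake and Hajłasz [2] gave conditions under which $C^{1,1}$ and $C^2$ approximants, respectively, can be chosen convex. Goldstein and Hajłasz [6] proved that in one variable convex $C^2$ approximants always exist. For copulas, agreement with an absolutely continuous copula has been studied along the diagonal [5], but we know of no earlier results on agreement on sets of positive measure.

It follows quickly from [6] that every *bivariate* Archimedean copula has Archimedean $\varepsilon$-modifications of class $C^2$ on $(0,1)^2$. Our main result, Theorem 6.2, shows that nothing of this kind survives for $d\ge3$. A typical $C\in\mathcal C^d_{ar}$ satisfies
$$\lambda_d(\{A=C\})=0$$
for *every* copula $A$ whose density is locally in $L^p$ for some $p>1$, or merely locally in $L\log L$. Any fixed quantitative form of absolute continuity may replace these conditions. The copula $A$ need not be Archimedean, and the set on which it is to match $C$ may be any set of positive measure. The obstruction is not a lack of smoothness, since every Archimedean copula agrees with a *function* of class $C^d$ outside a small set (Remark 4.5). It comes from the non-negativity of the mass.

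Three further results show where this phenomenon ends. First, absolute continuity itself can be restored. For $d\geq 3$, absolutely continuous $\varepsilon$-modifications exist for all $\varepsilon>0$ if and only if the support of the Williamson measure has no isolated point, and they can then be chosen Archimedean (Theorem 4.2). Second, for $d\ge3$ every exponent $p_0\in[1,\infty)$ occurs as the integrability threshold of an explicit copula of the pathological type studied in [4] (Theorem 5.1). Third, for $d=2$ the continuity of the density typically cannot be improved to Hölder continuity, or to any other modulus fixed in advance (Theorem 6.3).

The lower bounds start from a cancellation that is familiar from trivariate concordance measures (see, e.g., [11]): in dimension three, the total mass of two opposite orthants depends only on the bivariate marginals. We localize this cancellation and use it to control the mass of $A$ next to a level set of $C$ through values of $A$ far from that level set. The constructions match moments on small intervals, as is done with two moments in [6].

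Section 2 fixes notation and collects the facts on Archimedean copulas that we need. Section 3 proves the basic lower bound on the mass distribution. Section 4 characterizes the copulas having absolutely continuous modifications, Section 5 contains the examples, and Section 6 the Baire category results.

## 2. Notation and preliminaries

### 2.1. General notation and definitions

We write $\mathcal C^d$ for the family of $d$-dimensional copulas, $d_\infty$ for the uniform metric, and $\mu_A$ for the probability measure with distribution function $A\in\mathcal C^d$. Lebesgue measure on $\mathbb R^d$ is $\lambda_d$, with $\lambda:=\lambda_1$, and $\delta_s$ is the Dirac measure at $s$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_d$, and
$$S(\mathbf x):=x_1+\dots+x_d .$$
For $1<p<\infty$ we put $p':=p/(p-1)$. A property is *typical* if it holds on a co-meager set. For copulas and their densities, *locally* always means on compact subsets of $(0,1)^d$.

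A *modulus* is a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We call $A\in\mathcal C^d$ *$\omega$-absolutely continuous* if for every compact $F\subset(0,1)^d$ there is a constant $L$ with
$$\mu_A(B)\le L\,\omega(\lambda_d(B))\qquad\text{for all Borel sets }B\subseteq F .$$

Suppose that $A$ has density $f$. If $f$ is locally in $L^p$, Hölder's inequality gives this property with $\omega(t)=t^{1/p'}$. If $f\log(e+f)$ is locally integrable, it holds with
$$\omega_0(t):=1/\log(e+1/t),\qquad \omega_0(0):=0 .$$
Indeed, for $t=\lambda_d(B)>0$, splitting $B$ according to whether $f\le t^{-1/2}$ gives
$$\mu_A(B)\le\sqrt t+2\,\omega_0(t)\int_F f\log(e+f)\,d\lambda_d .$$
Thus the single modulus $\omega_0$ covers finite entropy and all $p>1$.

### 2.2. Multivariate Archimedean copulas

By [10] (see also [8]), the generators of $d$-dimensional Archimedean copulas are exactly the functions
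$$\psi(z)=\int_{(0,\infty)}(1-tz)_+^{d-1}\,d\gamma(t),\qquad z\ge0,$$
where $\gamma$, the *Williamson measure*, is a probability measure on $(0,\infty)$. Equivalently, $\psi$ is $d$-monotone on $[0,\infty)$ with $\psi(0)=1$ and $\psi(\infty)=0$. For $d=2$ these are the continuous convex functions with these two limits. The pseudo-inverse of $\psi$ is denoted by $\varphi$, so that $\varphi(0)=\inf\{z:\psi(z)=0\}\in(0,\infty]$, and $C_\psi$ is the copula generated by $\psi$.

Rescaling the argument of $\psi$ does not change $C_\psi$. Under the normalization $\psi(1)=\frac12$, the map $\gamma\mapsto C_\psi$ is a homeomorphism from the normalized Williamson measures, with the weak topology, onto $(\mathcal C^d_{ar},d_\infty)$; see [4, Lemma 2.1]. These measures form a closed subset of the Polish space of probability measures on $(0,\infty)$, so $\mathcal C^d_{ar}$ is a Baire space. We impose the normalization only in Section 6.

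It is convenient to replace $\gamma$ by the locally finite measure $\nu$ on $(0,\infty)$ given by
$$\nu(B):=(d-1)!\int\mathbf 1_B(1/t)\,t^{d-1}\,d\gamma(t).$$
Then
$$\psi(z)=\frac1{(d-1)!}\int (s-z)_+^{d-1}\,d\nu(s), \tag{1}$$
so $\nu=(-1)^d\psi^{(d)}$ in the sense of distributions. Conversely, (1) defines a generator for every measure $\nu\geq 0$ on $(0,\infty)$ for which the right-hand side equals $1$ at $z=0$.

Fix $C=C_\psi\in\mathcal C^d_{ar}$ and set
$$\Omega:=(0,\varphi(0))^d,\qquad \Psi(\mathbf x):=(\psi(x_1),\dots,\psi(x_d)).$$
Since $\psi$ is convex and strictly decreasing on $(0,\varphi(0))$, the map $\Psi:\Omega\to(0,1)^d$ is a bijection that is bi-Lipschitz on compact sets. For an arbitrary $A\in\mathcal C^d$ define a measure on $\Omega$ and a coincidence set by
$$m_A(B):=\mu_A(\Psi(B)),\qquad E_A:=\{\mathbf x\in\Omega: A(\Psi(\mathbf x))=C(\Psi(\mathbf x))\}.$$
The measure $m_A$ vanishes on the hyperplanes $\{x_i=\mathrm{const}\}$. For a box $B=\prod_i[a_i,b_i]\subset\Omega$,
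$$m_A(B)=\sum_{\mathbf y\text{ vertex of }B}(-1)^{\#\{i:\,y_i=b_i\}}\,A(\Psi(\mathbf y)). \tag{2}$$

Let $\sigma_t(B)$ be the $\lambda_{d-1}$-measure of the projection of $B\cap\{S=t\}$ along a coordinate axis. It does not depend on the axis chosen.

**Lemma 2.1.** *For every Borel set $B\subseteq\Omega$,*
$$m_C(B)=\int\sigma_t(B)\,d\nu(t). \tag{3}$$
*If $\nu$ has a density $g$, then $C$ is absolutely continuous. If moreover $g\in L^p_{loc}(0,\infty)$, then the density of $C$ is locally in $L^p$.*

*Proof.* For $\mathbf x\in\Omega$, the orthant $\prod_i[x_i,\infty)$ has $\sigma_t$-measure $(t-S(\mathbf x))_+^{d-1}/(d-1)!$. By (1), the $\nu$-integral of this quantity is $\psi(S(\mathbf x))=C(\Psi(\mathbf x))$. By (2), the two sides of (3) therefore agree on boxes, and hence on Borel sets. If $\nu$ has density $g$, then $m_C$ has density $g\circ S$. The remaining assertions follow because $\Psi$ is bi-Lipschitz on compact sets. ∎

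The next lemma turns modifications of generators into modifications of copulas.

**Lemma 2.2.** *For every $C_\psi\in\mathcal C^d_{ar}$ and $\varepsilon>0$ there is $\eta>0$ such that every $C_\chi\in\mathcal C^d_{ar}$ with*
$$\lambda(\{z\in[0,1/\eta]:\chi(z)\ne\psi(z)\})<\eta$$
*is an $\varepsilon$-modification of $C_\psi$.*

*Proof.* Let $\mathbf U$ be uniform on $(0,1)^d$ and $X_i:=\varphi(U_i)$. The $X_i$ are independent with survival function $\psi$, so they and their sum $S(\mathbf X)$ have densities. If $\eta$ is small, then with probability greater than $1-\varepsilon$ the functions $\chi$ and $\psi$ agree at all of $X_1,\dots,X_d,S(\mathbf X)$. On this event $\chi(X_i)=U_i>0$ for every $i$, and so
$$C_\chi(\mathbf U)=\chi(S(\mathbf X))=\psi(S(\mathbf X))=C_\psi(\mathbf U).\qquad∎$$

## 3. Mass distributions of copulas agreeing with an Archimedean copula

Throughout this section $d\ge3$, $C\in\mathcal C^d_{ar}$ and $A\in\mathcal C^d$. We show that if $C$ concentrates mass near a level set, and $A$ agrees with $C$ on most of a cube meeting this level set, then $A$ concentrates mass there as well. The difficulty is that $E_A$ may miss a slab around the level set that is much wider than the scale of concentration.

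For $\mathbf x\in\mathbb R^d$ and $u,v>0$ put $T(\mathbf x):=\prod_{i=4}^d[x_i,x_i+v]$, a factor that is omitted when $d=3$, and consider the double box
$$D(\mathbf x,u):=\Big(\prod_{i=1}^3[x_i,x_i+u]\ \cup\ \prod_{i=1}^3[x_i-u,x_i]\Big)\times T(\mathbf x).$$
A vertex $\mathbf y$ of one of its two boxes is called *outer* if $(y_1,y_2,y_3)\ne(x_1,x_2,x_3)$. There are $14\cdot2^{d-3}$ outer vertices.

**Lemma 3.1.** *If $D=D(\mathbf x,u)\subset\Omega$ and all outer vertices of $D$ lie in $E_A$, then $m_A(D)=m_C(D)$. Moreover, for every $t$,*
$$\sigma_t(D)\le v^{d-3}\big((t-S(\mathbf x))^2+d^2v^2\big). \tag{4}$$

*Proof.* The two boxes overlap in a set of mass zero, so we may add their expressions (2). A vertex that is not outer belongs to both boxes, and its two exponents in (2) differ by $3$. These terms cancel, which proves the first assertion.

For (4), fix $(y_4,\dots,y_d)\in T(\mathbf x)$. If $\mathbf y\in D$ and $S(\mathbf y)=t$, then the three numbers $y_i-x_i$, $i\le3$, have a common sign and add up to
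$$\tau=t-S(\mathbf x)-\sum_{i\ge4}(y_i-x_i).$$
Hence $(y_1,y_2)$ lies in a triangle of area $\tau^2/2\le(t-S(\mathbf x))^2+d^2v^2$. Integrating over $T(\mathbf x)$ gives (4). ∎

**Theorem 3.2.** *Let $d\geq 3$ and $K:=2^{d+4}(2d)^d$. Let $Q=\mathbf c+[-r,r]^d\subset\Omega$, $s:=S(\mathbf c)$, $0<v\le r/K$ and $a:=\nu((s-v,s+v))$. Suppose that*
$$\int_{[s-dr,\,s+dr]}(t-s)^2\,d\nu(t)\le av^2\qquad\text{and}\qquad\lambda_d(Q\setminus E_A)\le \frac{r^d}{K}. \tag{5}$$
*Then*
$$m_A\big(\{\mathbf y\in Q:|S(\mathbf y)-s|\le Kv\}\big)\ \ge\ \frac{a\,r^{d-1}}{K}.$$

*Proof.* Put $h:=r/(2d)$ and $w:=4dv$. Since $K\ge24d^2$, we have $3w\le h$. Let
$$P:=\{\mathbf x: S(\mathbf x)=s,\ |x_i-c_i|\le h/2\text{ for }i\ne3\},$$
so that $\sigma_s(P)=h^{d-1}$. For $\mathbf x\in P$ and $u\in[h,2h]$ define a second point of $\{S=s\}$, a column and a small box by
$$\begin{aligned}
\mathbf x'&:=\mathbf x+w\mathbf e_1+w\mathbf e_2-2w\mathbf e_3,\\
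R(\mathbf x,u)&:=[x_1,x_1+w]\times[x_2,x_2+w]\times[x_3-u,x_3+u]\times T(\mathbf x),\\
B(\mathbf x)&:=[x_1,x_1+w]\times[x_2,x_2+w]\times[x_3-2w,x_3]\times T(\mathbf x).
\end{aligned}$$
The sets $R(\mathbf x,u)$, $B(\mathbf x)$, $D(\mathbf x,u)$ and $D(\mathbf x',u)$ lie within distance $3h$ of $\mathbf x$ in each coordinate. As $(d-1)h/2+3h\le r$, they are contained in $Q$.

A point of the column with $y_3\ge x_3$ lies in the upper box of $D(\mathbf x,u)$. A point of the column with $y_3\le x_3-2w$ lies in the lower box of $D(\mathbf x',u)$. Therefore
$$R(\mathbf x,u)\subseteq B(\mathbf x)\cup D(\mathbf x,u)\cup D(\mathbf x',u). \tag{6}$$

(i) *Masses under $C$.* Let $|t-s|<v$, and let the coordinates $y_i$, $i\ne3$, range over the corresponding sides of the column. The equation $S(\mathbf y)=t$ then gives
$$|y_3-x_3|\le v+2w+(d-3)v\le3w\le u.$$
Hence $\sigma_t(R(\mathbf x,u))=w^2v^{d-3}$, and (3) yields
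$$m_C(R(\mathbf x,u))\ge aw^2v^{d-3}=16d^2av^{d-1}.$$
By (5) and Chebyshev's inequality, $\nu([s-dr,s+dr])\le2a$. Since $S(Q)=[s-dr,s+dr]$, it follows from (3), (4) and (5) that each of the two double boxes has $m_C$-mass at most
$$v^{d-3}(av^2+2ad^2v^2)\le3d^2av^{d-1}.$$

(ii) *Transfer to $A$.* Call $(\mathbf x,u)$ *good* if $E_A$ contains all vertices of the column and all outer vertices of the two double boxes. For a good pair, (2) and Lemma 3.1 show that $m_A$ and $m_C$ agree on these three sets. Since $m_A$ is non-negative, (6) gives
$$m_A(B(\mathbf x))\ge10d^2av^{d-1}\ge\tfrac12aw^2v^{d-3}. \tag{7}$$

(iii) *At least half of the pairs are good.* The definition involves $36\cdot2^{d-3}<2^{d+3}$ vertices. Each has the form
$$\mathbf y=\mathbf x\pm u\sum_{i\in I}\mathbf e_i+\mathbf b,$$
where $\emptyset\ne I\subseteq\{1,2,3\}$ and $\mathbf b$ does not depend on $(\mathbf x,u)$. Parametrize $P$ by $(x_i)_{i\ne3}$, and use the volume-preserving coordinates $((y_i)_{i\ne3},S(\mathbf y))$ for $\mathbf y$. Since $S(\mathbf y)=s\pm|I|u+S(\mathbf b)$, the affine map $(\mathbf x,u)\mapsto\mathbf y$ is triangular, and its determinant has absolute value $|I|\ge1$. The pairs that are not good therefore have measure at most
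$$2^{d+3}\lambda_d(Q\setminus E_A)\le h^d/2 .$$
As $P\times[h,2h]$ has measure $h^d$, inequality (7) holds for all $\mathbf x$ in a subset of $P$ of $\sigma_s$-measure at least $h^{d-1}/2$.

(iv) *Averaging.* All boxes $B(\mathbf x)$ lie in $W:=\{\mathbf y\in Q:|S(\mathbf y)-s|\le3w\}$. For fixed $\mathbf y$, the set $\{\mathbf x\in P:\mathbf y\in B(\mathbf x)\}$ has $\sigma_s$-measure at most $w^2v^{d-3}$. By Fubini's theorem,
$$\tfrac14ah^{d-1}w^2v^{d-3}\le\int_Pm_A(B(\mathbf x))\,d\sigma_s(\mathbf x)\le w^2v^{d-3}\,m_A(W).$$
Since $3w\le Kv$ and $h^{d-1}/4\ge r^{d-1}/K$, the theorem follows. ∎

The admissible size of $Q\setminus E_A$ in (5) does not depend on $v$. This has two consequences.

**Corollary 3.3.** *Let $d\geq 3$, and let $s$ be an isolated point of the support of $\nu$. Then there is $\varepsilon>0$ such that every $\varepsilon$-modification of $C$ assigns mass at least $\varepsilon$ to the Lebesgue null set $\Psi(\Omega\cap\{S=s\})$.*

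*Proof.* We have $a:=\nu(\{s\})>0$, and (1) gives $s\le\varphi(0)$. Thus $\mathbf c:=(s/d,\dots,s/d)\in\Omega$. Choose $r$ so small that $Q=\mathbf c+[-r,r]^d\subset\Omega$ and $s$ is the only support point of $\nu$ in $[s-dr,s+dr]$. The first condition in (5) then holds for every $v\le r/K$. The second holds for all $\varepsilon$-modifications $A$ once $\varepsilon$ is small, because $\Psi^{-1}$ is Lipschitz on $\Psi(Q)$. Letting $v\downarrow0$ in Theorem 3.2 gives $m_A(Q\cap\{S=s\})\ge ar^{d-1}/K$. ∎

**Corollary 3.4.** *Let $d\geq 3$, and let $A$ be $\omega$-absolutely continuous with $\lambda_d(\{A=C\})>0$. Then there are $s_0>0$ and $L\ge1$ with the following property. If $0<\ell\le1/L$, $|s-s_0|\le\ell$, $0<v\le\ell/L$, and $a:=\nu((s-v,s+v))$ satisfies*
$$\int_{[s-\ell/2,\,s+\ell/2]}(t-s)^2\,d\nu(t)\le av^2, \tag{8}$$
*then $a\,\ell^{d-1}\le L\,\omega(Lv)$.*

*Proof.* The set $E_A$ has positive measure. Let $\mathbf z\in\Omega$ be one of its density points and put $s_0:=S(\mathbf z)$. On a compact cube $F\subset\Omega$ centered at $\mathbf z$ we have $m_A(B)\le L_0\,\omega(L_0\lambda_d(B))$ for some $L_0$.

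Put $\mathbf c:=\mathbf z+(s-s_0)\mathbf e_1$ and $r:=\ell/(2d)$. Then $Q=\mathbf c+[-r,r]^d$ lies in $\mathbf z+[-2\ell,2\ell]^d$. For all sufficiently small $\ell$, it follows that $Q\subseteq F$ and that the second condition in (5) holds. The first condition is (8). The slab in Theorem 3.2 has measure at most $2Kv(2r)^{d-1}\le2Kv$. Hence, for $v\le r/K$,
$$ar^{d-1}/K\le L_0\,\omega(2KL_0v).$$
Any sufficiently large $L$ now has the required property. ∎

## 4. Absolutely continuous modifications of Archimedean copulas

We show that isolated points are the only obstruction to restoring absolute continuity. The tool is a classical fact on moment cones (cf. [7]), whose short proof we include.

**Lemma 4.1.** *Let $\rho$ be a finite measure with infinite support on a bounded open interval $I$. Then there is a non-negative $g\in L^1(I)$ with $\int_Is^jg(s)\,ds=\int_Is^j\,d\rho(s)$ for $j=0,\dots,d-1$.*

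*Proof.* The moment vectors of non-negative functions in $L^1(I)$ form a convex cone $G\subseteq\mathbb R^d$. Suppose that the moment vector of $\rho$ is not in $G$. Then some non-zero linear functional is non-negative on $G$ and non-positive at that vector. Its coefficients define a non-zero polynomial $q$ with $q\ge0$ on $I$ and $\int q\,d\rho\le0$. Thus $\rho$ is concentrated on the finitely many zeros of $q$, a contradiction. ∎

**Theorem 4.2.** *Let $d\ge3$, and let $C\in\mathcal C^d_{ar}$ have Williamson measure $\gamma$. The following are equivalent.*

1. *The support of $\gamma$ has no isolated point.*
2. *For every $\varepsilon>0$, $C$ has an absolutely continuous Archimedean $\varepsilon$-modification.*
3. *For every $\varepsilon>0$, $C$ has an absolutely continuous $\varepsilon$-modification.*

*Proof.* The map $t\mapsto1/t$ matches the isolated points of the supports of $\gamma$ and $\nu$. So Corollary 3.3 shows that the third assertion implies the first, and the second clearly implies the third.

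Assume the first assertion, and take $\eta$ from Lemma 2.2. Choose an open set $V\subset(0,\infty)$ with $\lambda(V)<\eta$ such that $\nu$ is absolutely continuous on the complement of $V$. After deleting from $V$ a sequence of non-atoms of $\nu$ that decreases to $0$, we may assume that every component $I$ of $V$ is relatively compact in $(0,\infty)$. In particular $\nu(I)<\infty$.

If $\nu(I)>0$, then $I$ contains a support point of $\nu$, and hence infinitely many. In this case Lemma 4.1 provides a non-negative density $g_I$ on $I$ with the same moments of orders $0,\dots,d-1$ as $\nu|_I$. If $\nu(I)=0$, put $g_I:=0$. The measure
$$\tilde\nu:=\nu|_{(0,\infty)\setminus V}+\sum_Ig_I\,\lambda|_I$$
is absolutely continuous. Define $\chi$ by (1) with $\tilde\nu$ in place of $\nu$.

For $z\in[0,\infty)\setminus V$, the function $s\mapsto(s-z)_+^{d-1}$ is a polynomial of degree at most $d-1$ on each $I$. Hence $\chi(z)=\psi(z)$. In particular $\chi(0)=1$, so $\chi$ is a generator. By Lemmas 2.1 and 2.2, $C_\chi$ is an absolutely continuous $\varepsilon$-modification of $C$. ∎

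**Remark 4.3.** For $d\ge3$ and small $\varepsilon$, the copula generated by $(1-z)_+^{d-1}$ thus has no absolutely continuous $\varepsilon$-modification. No bivariate copula $A$, Archimedean or not, behaves in this way. To see this, cover the part of $\mu_A$ that is singular to $\lambda_2$ by countably many non-overlapping closed squares of total area less than $\varepsilon$. On each square of positive mass, replace $\mu_A$ by the normalized product of the two marginals of its restriction. These marginals are absolutely continuous and are preserved. The result is an absolutely continuous copula that equals $A$ outside the squares.

For bivariate Archimedean copulas more is true. Goldstein and Hajłasz [6, Theorem 1.3] proved the following: if $f$ is convex on an open interval, $\eta>0$, and $\theta$ is a positive continuous function on that interval, then there is a convex $C^2$ function $g$ with $\lambda(\{f\ne g\})<\eta$ and $|f-g|<\theta$.

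**Corollary 4.4.** *For every $\varepsilon>0$, every $C\in\mathcal C^2_{ar}$ has an Archimedean $\varepsilon$-modification of class $C^2$ on $(0,1)^2$. In particular, this modification has a continuous density on $(0,1)^2$.*

*Proof.* Apply the quoted theorem to $\psi$ on $(0,\infty)$, with $\theta(z)=\min\{z,1/z\}$ and $\eta$ from Lemma 2.2. The resulting convex function $\chi$ has $\chi(0+)=1$ and $\chi(\infty)=0$, so it extends to a generator. Since $\chi'<0$ wherever $\chi>0$, its pseudo-inverse is $C^2$ on $(0,1)$. Hence $C_\chi$ is $C^2$ on $(0,1)^2$. ∎

**Remark 4.5.** If the approximant is not required to be a copula, smoothness can be reached in every dimension. Let $C_\psi\in\mathcal C^d_{ar}$. The function $\psi^{(d-2)}$ is an indefinite integral of a monotone function, so $\psi$ has a Taylor expansion of order $d$ at almost every point. The same holds for $\varphi$, because $\psi$ is locally bi-Lipschitz on $(0,\varphi(0))$. By composition, $C_\psi$ has a Taylor expansion of order $d$ almost everywhere. A measurable function with this property agrees with a $C^d$ function outside a set of arbitrarily small measure [9].

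## 5. Pathological Archimedean copulas with a prescribed integrability threshold

The following examples show that the exponents provided by Theorem 3.2 are sharp. Their Williamson measures are discrete with a dense set of atoms. The copulas are therefore discrete with full support [4, Theorem 3.6 and Corollary 3.13], and they are of the type for which pathological derivatives are established in the proof of [4, Theorem 5.2].

Let $p_0\in[1,\infty)$. Put $q_n:=p_0'$ if $p_0>1$, and $q_n:=n$ if $p_0=1$. Define
$$\ell_n:=2^{-n^2},\qquad\alpha_1:=\tfrac12,\qquad\alpha_{n+1}:=\alpha_n^{1+2q_n}.$$
The grids $\ell_n\mathbb N$, where $\mathbb N=\{1,2,\dots\}$, increase with $n$. Since $\alpha_n\le2^{-3^{n-1}}$,
$$\sum_n\alpha_n^{\tau}\,\ell_{n+1}^{-k}<\infty\qquad\text{for all }\tau,k>0. \tag{9}$$
We can therefore choose $\kappa>0$ such that
$$\nu:=\kappa\sum_{n\ge1}\alpha_n\sum_{s\in\ell_n\mathbb N}e^{-s}\,\delta_s \tag{10}$$
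defines a generator $\psi$ through (1). We call the $n$-th summand in (10) the $n$-th *generation*.

**Theorem 5.1.** *Let $d\ge3$ and $p_0\in[1,\infty)$, and let $C\in\mathcal C^d_{ar}$ be given by (10).*

1. *If $p>p_0$, then $\lambda_d(\{A=C\})=0$ for every copula $A$ whose density is locally in $L^p$.*
2. *For every $\varepsilon>0$, $C$ has an absolutely continuous Archimedean $\varepsilon$-modification whose density is locally in $L^p$ for all $p\in[1,p_0)$.*

*Proof.* (i) We may assume $p<\infty$. Suppose that the first assertion fails for $A$, and apply Corollary 3.4 with $\omega(t)=t^{1/p'}$. For large $n$ choose $s\in\ell_n\mathbb N$ with $|s-s_0|\le\ell_n$, and put
$$\ell:=\ell_n,\qquad v:=\alpha_n^{q_n}/\ell_{n+1}.$$
By (9), $v/\ell\to0$. Moreover, $a\ge\nu(\{s\})\ge\kappa e^{-s_0-1}\alpha_n$.

The first $n$ generations have no atom other than $s$ in $[s-\ell/2,s+\ell/2]$. The left-hand side of (8) is thus at most
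$$2\kappa\sum_{m>n}\alpha_m/\ell_m=O(\alpha_{n+1}/\ell_{n+1}),$$
since the ratio of consecutive terms tends to $0$. The right-hand side is at least $\kappa e^{-s_0-1}\alpha_{n+1}/\ell_{n+1}^2$. So (8) holds for large $n$, and the corollary gives
$$\alpha_n\ell_n^{d-1}=O(v^{1/p'})=O\big(\alpha_n^{q_n/p'}/\ell_{n+1}\big).$$
As $p>p_0$, we have $\liminf_n q_n/p'>1$. This contradicts (9).

(ii) For $p_0=1$ the second assertion follows from Theorem 4.2, so let $p_0>1$. We spread each atom over a short interval and restore the moments by changing the weights of $d$ atoms of the next generation.

Let $U_{s,w}$ be the uniform distribution on $[s-w,s+w]$. For $0<w\le\ell$, let $P_0,\dots,P_{d-1}$ be the Lagrange basis polynomials for the nodes $s+i\ell$, $0\le i\le d-1$, and put
$$\beta_i:=\int P_i\,d(U_{s,w}-\delta_s).$$
These numbers do not depend on $s$. On $[s-\ell,s+\ell]$ we have $|P_i''|\le K_0\ell^{-2}$ for some $K_0=K_0(d)\ge1$. Since $U_{s,w}$ has mean $s$, Taylor's formula gives $|\beta_i|\le K_0(w/\ell)^2$. By construction, the signed measure
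$$U_{s,w}-\delta_s-\sum_{i=0}^{d-1}\beta_i\,\delta_{s+i\ell} \tag{11}$$
annihilates all polynomials of degree at most $d-1$.

Fix $N$ so large that $d\,\ell_{n+1}\le\ell_n$ for $n\ge N$. For each such $n$, the points $s+i\ell_{n+1}$ with $s\in\ell_n\mathbb N$ and $0\le i\le d-1$ are distinct elements of $\ell_{n+1}\mathbb N$. Merge the first $N$ generations and write
$$\nu=\sum_{n\ge N}\sum_{s\in\ell_n\mathbb N}a_{n,s}\,\delta_s .$$
Put $\bar\alpha_N:=1$ and $\bar\alpha_n:=\alpha_n$ for $n>N$. Then $a_{n,s}\le\kappa\bar\alpha_ne^{-s}$, with equality for $n>N$. Set
$$w_n:=\ell_{n+1}\Big(\frac{\alpha_{n+1}}{6K_0\bar\alpha_n}\Big)^{1/2}.$$
Let $\tau_{n,s}$ be the measure (11) with $w=w_n$ and $\ell=\ell_{n+1}$, and let $\beta_{n,i}$ be its coefficients.

Define new weights by $b_{N,s}:=a_{N,s}$ and, for $t\in\ell_{n+1}\mathbb N$,
$$b_{n+1,t}:=\begin{cases}a_{n+1,t}-\beta_{n,i}\,b_{n,s}&\text{if }t=s+i\ell_{n+1}\text{ with }s\in\ell_n\mathbb N,\ 0\le i\le d-1,\\ a_{n+1,t}&\text{otherwise.}\end{cases}$$
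Then $0\le b_{n,s}\le2a_{n,s}$ by induction. Indeed, in the first case $t-s\le1$, and so
$$|\beta_{n,i}\,b_{n,s}|\le\frac{\alpha_{n+1}}{6\bar\alpha_n}\cdot2\kappa\bar\alpha_ne^{-s}\le\kappa\alpha_{n+1}e^{-t}=a_{n+1,t}.$$
Hence $\tilde\nu:=\sum_{n,s}b_{n,s}U_{s,w_n}$ is a non-negative absolutely continuous measure on $(0,\infty)$. The recursion gives
$$\tilde\nu-\nu=\sum_{n,s}b_{n,s}\,\tau_{n,s},$$
and by (9) all these sums converge absolutely when integrated against $(1+t)^{d-1}$.

Define $\chi$ by (1) with $\tilde\nu$ in place of $\nu$. Then $\chi(z)=\psi(z)$ for every $z\ge0$ outside the intervals
$$[s-\ell_{n+1},\,s+(d-1)\ell_{n+1}],\qquad n\ge N,\ s\in\ell_n\mathbb N.$$
This includes $z=0$, so $\chi$ is a generator. For each $Z>0$, these intervals cover a part of $[0,Z]$ of measure at most $d(Z+1)\sum_{n\ge N}\ell_{n+1}/\ell_n$, which tends to $0$ as $N\to\infty$. By Lemma 2.2, $C_\chi$ is an $\varepsilon$-modification of $C$ for large $N$.

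Finally, let $1<p<p_0$, and let $g_n$ be the density of $\sum_sb_{n,s}U_{s,w_n}$. The summands have disjoint supports, and $\sum_{s\in\ell_n\mathbb N}e^{-ps}\le1/\ell_n$. Therefore
$$\|g_n\|_p\le2\kappa\,\bar\alpha_n\,w_n^{-1/p'}\ell_n^{-1/p}=O\big(\alpha_n^{1-p_0'/p'}\,\ell_{n+1}^{-2}\big).$$
Since $p'>p_0'$, these norms are summable by (9). So $\tilde\nu$ has a density in $L^p$, and Lemma 2.1 completes the proof. ∎

**Remark 5.2.** For $d\geq 3$, the theorem of Goldstein and Hajłasz becomes false if "convex" is replaced by "$d$-monotone" and $C^2$ by $C^d$. Otherwise we could apply it to the generator of (10) as in Corollary 4.4. Lemmas 2.1 and 2.2 would then give $\varepsilon$-modifications with densities locally in every $L^p$, contradicting Theorem 5.1.

## 6. Baire category results

In this section generators are normalized. Fix a modulus $\omega$. For $n\in\mathbb N$, let $\mathcal O_n$ be the set of all $C\in\mathcal C^d_{ar}$ for which there are $\ell\in(0,1/n)$ and $v\in(0,\ell/n)$ with the following property: for every $s\in\ell\mathbb N\cap[1/n,n]$, the mass $a_s:=\nu((s-v,s+v))$ satisfies
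$$\int_{[s-\ell/2,\,s+\ell/2]}(t-s)^2\,d\nu(t)<a_sv^2, \tag{12}$$
$$a_s\,\ell^{d-1}>n\,\omega(nv), \tag{13}$$
$$a_s>n\ell\,\omega(n\ell). \tag{14}$$

**Lemma 6.1.** *For every $d\ge2$, each set $\mathcal O_n$ is open and dense in $(\mathcal C^d_{ar},d_\infty)$.*

*Proof.* For fixed $\ell$ and $v$, only finitely many $s$ are involved. Each $a_s$ is the $\gamma$-integral of a bounded lower semicontinuous function. The left-hand side of (12) is the $\gamma$-integral of a bounded upper semicontinuous function. By the Portmanteau theorem and the homeomorphism of Section 2.2, $\mathcal O_n$ is open.

To prove density, let $C\in\mathcal C^d_{ar}$ and let $Y$ have distribution $\gamma$. Put
$$\theta_m:=\tfrac1m+\sqrt{\omega(2n/m)},$$
which tends to $0$. For large $m$, let the distribution of $R_m$ be the mixture, with weights $1-\theta_m$ and $\theta_m$, of the distribution of $\lceil m/Y\rceil/m$ and the uniform distribution on $\{j/m:1\le j\le2nm\}$.

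Then $R_m\to1/Y$ in distribution, so the generators $\psi_m(z):=\mathbb E(1-z/R_m)_+^{d-1}$ converge pointwise to $\psi$. Since $\psi$ is strictly decreasing near $1$, the solutions $z_m$ of $\psi_m(z_m)=\frac12$ tend to $1$. The distribution $\gamma_m$ of $z_m/R_m$ is therefore a normalized Williamson measure, and $\gamma_m\to\gamma$ weakly.

The corresponding measure $\nu_m$ is concentrated on $\ell\mathbb N$, where $\ell:=1/(mz_m)$. Let $m$ be so large that $z_m\in[\frac12,2]$ and $\ell<1/n$. For $s\in\ell\mathbb N\cap[1/n,n]$ we then have
$$\nu_m(\{s\})\ge n^{1-d}\,\frac{\theta_m}{2nm}\ge\frac{\theta_m\,\ell}{4n^d}.$$
Since $\omega(n\ell)\le\omega(2n/m)\le\theta_m^2$, condition (14) holds for large $m$, whatever the choice of $v$. The left-hand side of (12) vanishes, and (13) holds once $v$ is small enough. Hence the copula of $\gamma_m$ lies in $\mathcal O_n$ for all large $m$. ∎

We can now prove the main result.

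**Theorem 6.2.** *Let $d\ge3$ and let $\omega$ be a modulus. A typical $C\in\mathcal C^d_{ar}$ satisfies*
$$\lambda_d(\{A=C\})=0\qquad\text{for every $\omega$-absolutely continuous }A\in\mathcal C^d .$$

*Proof.* By Lemma 6.1 it suffices to consider $C\in\bigcap_n\mathcal O_n$. Suppose that the assertion fails for $A$, and take $s_0$ and $L$ from Corollary 3.4. Choose $n\ge L$ with $s_0\in[2/n,n-1]$, and let $\ell$ and $v$ be as in the definition of $\mathcal O_n$. There is $s\in\ell\mathbb N\cap[1/n,n]$ with $|s-s_0|\le\ell$. By (12) the corollary applies, and it gives
$$a_s\ell^{d-1}\le L\,\omega(Lv)\le n\,\omega(nv).$$
This contradicts (13). ∎

By Corollary 4.4, Theorem 6.2 does not extend to $d=2$. The next theorem shows that this corollary is itself optimal. We say that a function $f$ on $(0,1)^2$ is *locally $\omega$-continuous* if on every compact subset $|f(\mathbf x)-f(\mathbf y)|\le L\,\omega(|\mathbf x-\mathbf y|)$ for some constant $L$.

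**Theorem 6.3.** *Let $\omega$ be a modulus. A typical $C\in\mathcal C^2_{ar}$ satisfies $\lambda_2(\{A=C\})=0$ for every $A\in\mathcal C^2$ that has a locally $\omega$-continuous density.*

*Proof.* Let $C\in\bigcap_n\mathcal O_n$. Suppose that $A$ has such a density $f$ and that $E_A$ has a density point $\mathbf z\in\Omega$. For large $n$, take $\ell$ and $v$ from the definition of $\mathcal O_n$, and choose $s\in\ell\mathbb N\cap[1/n,n]$ with $|s-S(\mathbf z)|\le\ell$. Put $\mathbf c:=\mathbf z+(s-S(\mathbf z))\mathbf e_1$ and $h:=\ell/22$, so that $v/h<22/n\leq 1$.

For $\mathbf b\in[0,h]^2$ consider the squares
$$B_1:=\mathbf c+\mathbf b+[-2h,2h]^2,\qquad B_2:=B_1+5h\,\mathbf e_1 .$$
Both lie in $\mathbf z+[-2\ell,2\ell]^2$, where the complement of $E_A$ has measure $o(h^2)$ as $n\to\infty$. For large $n$ we can therefore choose $\mathbf b$ such that all eight vertices belong to $E_A$. Then $m_A(B_i)=m_C(B_i)$ for $i=1,2$.

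For $|t-s|<v$ we have $\sigma_t(B_1)=4h-|t-s-S(\mathbf b)|\ge h$. Furthermore, $\sigma_t(B_2)\le4h$ for all $t$, and $S(B_2)\subseteq[s+h,s+\ell/2]$. By (3) and (12),
$$m_A(B_1)\ge a_sh,\qquad m_A(B_2)\le4a_sh\,(v/h)^2 .$$

There is a constant $L$, independent of $n$, such that both rectangles $\Psi(B_i)$ have area between $h^2/L$ and $Lh^2$, and the oscillation of $f$ on their union is at most $L\,\omega(L\ell)$. Comparing the mean values of $f$ on the two rectangles gives, for large $n$,
$$L\,\omega(L\ell)\ge\frac{a_s}{h}\Big(\frac1L-4L\Big(\frac{22}n\Big)^2\Big)\ge\frac{a_s}{2Lh}=\frac{11\,a_s}{L\ell}.$$
For large $n$ this contradicts (14). ∎

A typical Williamson measure has full support [4, Lemma 6.3], so Theorem 4.2 applies to a typical Archimedean copula when $d\geq 3$. Every locally Hölder continuous function is locally $\omega_0$-continuous. Taking $\omega=\omega_0$ in Theorems 6.2 and 6.3, and using Corollary 4.4, we obtain the following description.

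**Corollary 6.4.** *A topologically typical $C\in\mathcal C^d_{ar}$ has the following properties.*

1. *If $d\ge3$, then $C$ has absolutely continuous Archimedean $\varepsilon$-modifications for all $\varepsilon>0$. However, $C$ differs almost everywhere from every copula whose density is locally in $L\log L$, and in particular from every copula whose density is locally in $L^p$ for some $p>1$.*
2. *If $d=2$, then $C$ has Archimedean $\varepsilon$-modifications with a continuous density on $(0,1)^2$ for all $\varepsilon>0$. However, $C$ differs almost everywhere from every copula with a locally Hölder continuous density.*

Every absolutely continuous copula is $\omega$-absolutely continuous for some modulus $\omega$. The first part of the corollary therefore also shows that the co-meager set in Theorem 6.2 cannot be chosen independently of $\omega$.
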